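# The Irreducible Staleness of Momentum Approximation in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum approximation (MA) reweights the aggregated updates of asynchronous federated learning (FL) so that they imitate synchronous momentum. Its guarantee of matching synchronous training assumes that the staleness matrix can be inverted with moderate weights. We ask which part of the staleness no reweighting can remove, and what that part costs. The answer depends on the zeros $\zeta$ of the generating polynomial of the staleness that lie inside the unit disk. For large cohorts, MA recovers exactly the fraction $B(\beta)^2$ of the momentum, where $B$ is the Blaschke product of these zeros and $\beta$ is the momentum parameter. Recovering more takes exponentially large weights. We then find, for every bounded staleness distribution, the fastest time-invariant server on quadratics and its exact rate. For large condition numbers, it behaves as if the delay were $\sum(1-|\zeta|^2)/|1-\zeta|^2$. On general smooth strongly convex objectives a second sum, $\sum(1-|\zeta|^2)/|1-\zeta|^3$, also enters, and we determine the optimal complexity up to the square root of a logarithm. The two function classes differ by a factor of two in synchronous training, but under staleness they can differ by an arbitrarily large factor.

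## 1 Introduction

Buffered asynchronous FL (FedBuff) [1] updates the model whenever $C$ client updates have arrived. Under secure aggregation the server sees only their sum, so each round delivers a mixture of gradients of different ages. This mixing interferes with momentum [2].

Yu et al. [3] proposed to undo the mixing on the server. Their method, momentum approximation, solves a least-squares problem to find the combination of past buffers closest to synchronous momentum. They prove that it matches the synchronous error bound if the staleness matrix has full rank and the weights grow slowly, and they check the growth condition empirically.

Some staleness clearly cannot be undone. If every update is $n$ rounds late, accelerated training is about $n+1$ times slower [4, 5]. At the other extreme, geometric staleness is cancelled in expectation by one subtraction [2]. Mean staleness does not distinguish these cases. Rank is no guide in between, since any positive share of fresh updates makes the expected staleness matrix invertible. This leads to our question: *which part of the staleness survives reweighting, and how much does it slow training?*

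**Contributions.** We answer this question for every bounded staleness distribution, using two explicit numbers $\tau_\star$ and $\chi_\star$. Let $\kappa$ be the condition number.

- We compute the error floor of MA on the random staleness matrices of FedBuff, over all weights that are not exponentially large. When the floor is positive, the two hypotheses of [3] cannot both hold for large cohorts, and the limiting MA update does not accelerate.
- We give the optimal time-invariant server on quadratics in closed form. It needs about $\frac12(1+\tau_\star)\sqrt\kappa$ rounds per factor $e$ of accuracy.
- Our main result concerns all smooth strongly convex objectives. There the optimal time-invariant complexity has order $(1+\tau_\star+\sqrt{\chi_\star})\sqrt\kappa$, up to the square root of the logarithm of the mean staleness. For a simple distribution on $\{0,n\}$, quadratics cost $\sqrt\kappa$ and general objectives cost $\Theta(\sqrt{n\kappa})$.

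## 2 Background

In round $t=0,1,\dots$ the server broadcasts $\theta_t$, receives a buffer $r_t$, and updates:

$$r_t=\sum_{s\le t}W_{[t,s]}\nabla f(\theta_s)+\xi_t,\qquad \theta_{t+1}=\theta_t-\sum_{s\le t}A_{[t,s]}\,r_s. \tag{1}$$

Here $W$ is the staleness matrix, $A$ is chosen by the server, and $\xi_t$ collects the sampling and privacy noise.

**Momentum approximation.** Synchronous momentum with parameter $\beta\in[0,1)$ uses the weights $M_{[t,s]}=(1-\beta)\beta^{t-s}$. MA takes row $t$ of $A$ to be $\eta\mathbf a_t$, where $\eta$ is the learning rate and $\mathbf a_t\in\mathbb R^{t+1}$ minimizes $\|\mathbf a^\top W-M_{[t,:]}\|$. The guarantee in [3] assumes that $W$ has full rank and that $\sum_{t<T}\mathbb E\|\mathbf a_t\|^2=O(CT^2)$.

**Synchronous rates.** Let $\mathcal S$ be the class of $L$-smooth, $\mu$-strongly convex functions in any finite dimension, let $\mathcal Q\subset\mathcal S$ be the quadratics, and let $\kappa=L/\mu>1$. The optimal contraction factor on $\mathcal Q$ is

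$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

attained by heavy-ball momentum. On $\mathcal S$ it is $1-1/\sqrt\kappa$ [6, 7].

## 3 Irreducible Staleness

In this section we first identify what MA can recover, and then determine the fastest servers.

**Notation and assumptions.** We identify a sequence $(y_k)_{k\ge0}$ with the series $y(z)=\sum_k y_kz^k$, and write $\|y\|^2=\sum_k|y_k|^2$.

**Assumption 3.1** (Random staleness). The staleness values of all updates are independent draws from a distribution $\pi$ on $\{0,\dots,n\}$.

As in [3], $W_{[t,t-k]}$ is $(k+1)^{-p}$ times the fraction of buffer $t$ with staleness $k$, where $p\ge0$ is the down-scaling exponent. Entries with $k>t$ are dropped. We divide $W$ by the constant $\sum_k(k+1)^{-p}\pi_k$, so that the means $w_k=\mathbb EW_{[t,t-k]}$ sum to one. We call the polynomial $w(z)$ the *profile* and $\bar\tau=w'(1)$ its mean staleness.

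**Definition 3.2.** For a finite multiset $Z$ in the open unit disk, closed under conjugation, let

$$B_Z(z)=\prod_{\zeta\in Z}\frac{z-\zeta}{1-\bar\zeta z},\qquad \tau(Z)=\sum_{\zeta\in Z}\frac{1-|\zeta|^2}{|1-\zeta|^2},\qquad \chi(Z)=\sum_{\zeta\in Z}\frac{1-|\zeta|^2}{|1-\zeta|^3}.$$

Let $Z_\star$ be the zeros of $w$ in the open unit disk. Write $B=B_{Z_\star}$ and $\chi_\star=\chi(Z_\star)$. We call $\tau_\star=\tau(Z_\star)$ the *irreducible staleness*.

**Proposition 3.3.** *If $X,X'$ are independent draws from $(w_k)$, then*

$$\min\{k:w_k>0\}\le\tau_\star\le\mathbb E\min(X,X'),\qquad \chi_\star\le\bar\tau\,\tau_\star .$$

We defer all proofs to Appendix A.

### 3.1 What Least Squares Can Recover

Weights $\mathbf a$ in round $t$ give the gradient of age $k$ the effective weight $y_k=(\mathbf a^\top W)_{t-k}$, with $y_k=0$ for $k>t$. Define

$$m(z)=\frac{1-\beta}{1-\beta z},\qquad m_B(z)=B(\beta)B(z)\,m(z).$$

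The squared residual of MA is $\|y-m\|^2$, minus the vanishing term $\beta^{2t+2}\|m\|^2$.

**Theorem 3.4.** *We have $\|m-m_B\|^2=(1-B(\beta)^2)\|m\|^2$. Given $\pi,p,\beta$ and $\epsilon\in(0,1)$, there are $c,K>0$ such that for $C\ge K$ and $K\le N\le t+1$, both of the following hold with probability at least $(1-e^{-cC})^N$.*

1. *Some $\mathbf a$ with $\|\mathbf a\|\le K$ gives $\|y-m_B\|\le\epsilon$.*
2. *Every $\mathbf a$ with $\|\mathbf a\|\le e^{cN}$ gives*

$$\|y-m\|^2\ \ge\ (1-B(\beta)^2)\|m\|^2+\tfrac12\|y-m_B\|^2-\epsilon .$$

Thus the relative error floor is $1-B(\beta)^2$, and all nearly optimal weights in this range produce nearly the same filter $m_B$. For a fixed delay $B(z)=z^n$. In general $B$ is a dispersed delay with mean lag $B'(1)=\tau_\star$. The weights in part 2 may depend on the realized $W$. In a long run $N$ can be exponential in $C$, so beating the floor typically takes weights doubly exponential in $C$.

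**Corollary 3.5.** *Suppose $Z_\star\ne\emptyset$. If $w_0=0$, then $W$ never has full rank. If $w_0>0$ and $C$ is large enough, the MA weights satisfy $\mathbb E\|\mathbf a_t\|^2\ge e^{ct}$ for some $c>0$ and all large $t$, with or without conditioning on full rank.*

**Regularized weights.** With privacy noise it is natural to add a penalty $\sigma^2\|a\|^2$, $\sigma>0$. For the mean profile this is a Wiener filtering problem. By the Fejér–Riesz theorem, there is a real polynomial $o$ of degree at most $n$, zero-free in the closed disk, with $|o|^2=|w|^2+\sigma^2$ on the circle. With $\vartheta=w(\beta)/o(\beta)$, expanding both sides gives

$$\|aw-m\|^2+\sigma^2\|a\|^2=\|ao-\vartheta m\|^2+(1-\vartheta^2)\|m\|^2 .$$

The optimal weights are therefore $a=\vartheta m/o$. They can be applied with $n+1$ stored vectors instead of the whole history.

### 3.2 The Fastest Server

We now take the large-cohort limit $W_{[t,s]}=w_{t-s}$. A server is *time-invariant* if $A_{[t,s]}=a_{t-s}$ for a real sequence $a$. Its memory may be unbounded.

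**Definition 3.6.** The server $a$ has *rate* $\rho\in(0,1)$ on a class of functions if there is $K$ such that, for every $f$ in the class with minimizer $\theta^\star$, every $\theta_0$ and every noise sequence,

$$\|\theta_t-\theta^\star\|\le K\Big(\rho^t\|\theta_0-\theta^\star\|+\sum_{s<t}\rho^{t-s}\|\xi_s\|\Big)\quad\text{for all }t. \tag{2}$$

Let $\rho_{\mathcal Q}$ and $\rho_{\mathcal S}$ be the infima of the rates of time-invariant servers on $\mathcal Q$ and $\mathcal S$.

The noise term excludes unstable inversions of $W$. It also lets our upper bounds carry over to large finite cohorts (Appendix A.2).

If $w$ has no zero in the closed disk, the limiting MA server $a=\eta m_B/w$ reproduces heavy-ball momentum. A single zero inside the disk removes the acceleration.

**Proposition 3.7.** *If $Z_\star\neq\emptyset$, there is $K$ depending only on $w$ such that, for all $\eta>0$ and $\beta\in[0,1)$, every rate of $a=\eta m_B/w$ on $\mathcal Q$ satisfies $1-\rho\le K/\kappa$.*

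The server should therefore aim at a different target than $M$. Let

$$Z_\rho=\{\rho\zeta:\ w(\zeta)=0,\ |\zeta|<1/\rho\},\qquad \Theta_\rho(z)=zB_{Z_\rho}(z),\qquad b(\rho)=\Theta_\rho(\rho).$$

Since $w$ has no positive zero, $b(\rho)>0$. The identity $|1-\rho^2\zeta|^2-\rho^2|1-\zeta|^2=(1-\rho^2)(1-\rho^2|\zeta|^2)$ gives

$$b(\rho)=\rho\prod_{w(\zeta)=0}\left(1+\frac{(\rho^{-2}-1)(1-\rho^2|\zeta|^2)_+}{|1-\zeta|^2}\right)^{-1/2}. \tag{3}$$

Hence $b$ increases continuously and strictly from $0$ to $1$.

**Theorem 3.8** (Quadratics). *For every profile and every $\kappa>1$, $\rho_{\mathcal Q}$ is the solution of $b(\rho)=\gamma$. In particular,*

$$\frac1{1-\rho_{\mathcal Q}}=\frac{1+\tau_\star}2\sqrt\kappa+O(1)\qquad(\kappa\to\infty).$$

*With $S(z)=\Theta_{\rho_{\mathcal Q}}(\rho_{\mathcal Q}z)$, every rate above $\rho_{\mathcal Q}$ is attained by*

$$a(z)=\frac4{(\sqrt L+\sqrt\mu)^2}\cdot\frac{(1-z)\,S(z)}{z\,w(z)\,(\gamma-S(z))(1-\gamma S(z))}. \tag{4}$$

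The filter (4) is rational, so it needs finite memory. For $w=1$ it is the optimally tuned heavy-ball method.

**Theorem 3.9** (Smooth strongly convex objectives). *There are absolute constants $c_1,c_2>0$ such that, for every profile and all $\kappa\ge\kappa_0(w)$,*

$$c_1\big(1+\tau_\star+\sqrt{\chi_\star}\big)\sqrt\kappa\ \le\ \frac1{1-\rho_{\mathcal S}}\ \le\ c_2\Big(1+\tau_\star+\sqrt{\chi_\star\log(2+\bar\tau)}\Big)\sqrt\kappa. \tag{5}$$

*Moreover, for every $\kappa>1$, we have $\rho_{\mathcal S}\le\rho$ whenever*

$$\kappa\Big(1-\frac{\rho^2}{w(\rho^{-2})}\Big)\le\frac{1+b(\rho)}{1-b(\rho)}. \tag{6}$$

*Consequently $1/(1-\rho_{\mathcal S})\le(1+o(1))\sqrt{(1+\bar\tau)(1+\tau_\star)\kappa}$.*

The lower bound has three steps. A server that converges on all of $\mathcal S$ must have a stability certificate given by a random walk. The ladder heights of that walk constrain the server inside the unit disk. We then test this constraint at the zeros of $w$, one scale at a time.

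## 4 Examples

We evaluate the formulas on three families of profiles. In the last two rows $1/4\le\alpha<1/2$. For $\alpha\ge1/2$, both of those families have $Z_\star=\emptyset$.

| Profile $w$ | $B(z)$ | $\tau_\star$ | $\chi_\star$ |
|---|---|---|---|
| zero below lag $d$, nonincreasing from $d$ on | $z^d$ | $d$ | $d$ |
| binomial, $(\alpha+(1-\alpha)z)^n$ | $\left(\frac{\alpha+(1-\alpha)z}{1-\alpha+\alpha z}\right)^n$ | $n(1-2\alpha)$ | $(1-\alpha)\tau_\star$ |
| two speeds, $\alpha+(1-\alpha)z^n$ | $\frac{\alpha+(1-\alpha)z^n}{1-\alpha+\alpha z^n}$ | $n(1-2\alpha)$ | $\Theta(n\tau_\star)$ |

The first row follows from the Eneström–Kakeya theorem. For the last entry, the zero of smallest positive argument has $1-|\zeta|\ge(1-2\alpha)/n$ and $|1-\zeta|\le5/n$. This gives $\chi_\star\ge n\tau_\star/125$, and Proposition 3.3 gives $\chi_\star\le n\tau_\star$.

**Impact of the tail.** For nonincreasing staleness, such as a truncated half-normal or exponential law, the floor is zero. The optimal complexity is $\Theta(\sqrt\kappa)$ for large $\kappa$, however large $\bar\tau$ is.

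**Impact of down-scaling.** Suppose 30% of updates are fresh and 70% are ten rounds late. With $p=0$ and $\beta=0.9$, we get $\bar\tau=7$, $\tau_\star=4$ and a floor of 54%, although $\mathbb EW$ has full rank. The floor vanishes exactly when $11^p\ge7/3$.

**Quadratics versus general objectives.** Take two speeds with $\alpha=\frac12-\frac1{2n}$ and $n\ge2$, so that $\tau_\star=1$. Theorems 3.8 and 3.9 give, for large $\kappa$,

$$\frac1{1-\rho_{\mathcal Q}}\sim\sqrt\kappa,\qquad \frac1{1-\rho_{\mathcal S}}=\Theta(\sqrt{n\kappa}).$$

At $\alpha=\frac12$ both are $\Theta(\sqrt\kappa)$. Delaying a further $1/(2n)$ of the updates thus costs a factor of order $\sqrt n$ that an analysis of quadratics would miss. The binomial profile with the same $\bar\tau$ and $\tau_\star$ has no such gap.

## 5 Related Work

**Momentum under asynchrony.** The matrices $W,M,A$ and the least-squares problem come from [3]. Mitliagkas et al. [2] analyze expected iterates under geometric staleness. For a fixed delay, Arjevani et al. [4] prove the lower bound. Gürbüzbalaban et al. [5] match its order with a single momentum recurrence and show that delayed heavy ball does not accelerate. Proposition 3.7 extends the latter fact from $z^n$ to every nonconstant $B$. For a fixed delay, our rates are those of interleaved synchronous runs, so the new content concerns mixtures of delays. Methods that filter or reweight updates by their individual delays [8, 9] use more information than (1) provides.

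**Optimization as feedback control.** Theorem 3.8 applies the gain-margin method of Khargonekar and Tannenbaum [10]. The case $w=1$ was treated this way in [11, 12]. It is classical that such zeros limit causal inversion, and sums like $\tau_\star$ occur as optimal tracking errors [13]. Theorem 3.4 establishes such a limit for random staleness matrices and weights adapted to them.

**Multipliers.** Lemma A.2 is a version of the Zames–Falb criterion with rates [14, 15]. Scherer and Ebenbauer [16] synthesize optimizers for delayed gradients by semidefinite programming, which gives numerical rates. The first step of our lower bound follows the duality idea of Kharitenko and Scherer [17], with a hard function of the kind used in [18]. We know of no earlier two-sided bound like (5), and no earlier appearance of $\chi_\star$ in optimization.

## 6 Conclusion

Reweighting can remove all staleness except a Blaschke factor. That factor fixes the error floor of momentum approximation and the asymptotically optimal time-invariant rate on quadratics. On general objectives, zeros close to $1$ carry an additional cost. All these quantities can be computed from the staleness histogram that MA already collects.

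## A Additional Details

**Notation.** The symbol $\lesssim$ hides absolute constants. An integral with no stated measure is the average over the unit circle $\mathbb T$, and $H^2$ is the space of square-summable series. A *scale* is a number $\delta\in\{2,1,\frac12,\dots\}$. For $|z|\le1$ and $0\le s\le1$ we have $|1-sz|\ge|1-z|/2$.

We use four classical facts.

- **(F1) Model spaces** [19]. Let $d_Z=\prod_{\zeta\in Z}(1-\bar\zeta z)$. The space $\mathcal M_Z=H^2\ominus B_ZH^2$ consists of the functions $Q/d_Z$, with $Q$ a polynomial of degree less than $|Z|$. It contains $q_Z=(1-B_Z)/(1-z)$, and $\langle F,q_Z\rangle=F(1)$ for $F\in\mathcal M_Z$. Also $\|q_Z\|^2=B_Z'(1)=\tau(Z)$.
- **(F2) Beurling's theorem** [19]. The polynomial multiples of $w$ are dense in $BH^2$.
- **(F3) Carathéodory–Toeplitz theorem.** If a real measure on $\mathbb T$ gives $|Q|^2$ a nonnegative integral for all polynomials $Q$ of degree less than $N$, then some nonnegative measure has the same moments of orders $|k|<N$.
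- **(F4) Wiener–Hopf factorization** [20, XVIII.3]. Let $h$ be a Laurent polynomial with nonnegative coefficients and $h(1)<1$. Then $1-h(z)=c(1-h_+(z))(1-h_-(1/z))$ with $c>0$. Here $h_\pm$ are polynomials with nonnegative coefficients, $h_\pm(0)=0$ and $h_\pm(1)<1$. They generate the strict ladder heights of the killed random walk with steps $h$.

### A.1 Proof of Results

**Proof of Proposition 3.3.** Each zero at the origin contributes $1$ to $\tau_\star$, which gives the lower bound. For $0<s<1$, the Poisson–Jensen formula reads

$$\log w(s)=\log B(s)+\int\frac{1-s^2}{|z-s|^2}\log|w|.$$

Divide by $1-s$ and let $s\to1$. Dominated convergence applies because $\log|w|=O(|1-z|^2)$ on $\mathbb T$ near $1$. We obtain

$$\tau_\star=\bar\tau+\int\frac{\log|w|^2}{|1-z|^2}.$$

On $\mathbb T$ we have $\log|w|^2\le|w|^2-1=-\frac12\mathbb E|1-z^{X-X'}|^2$. Since $\int|1-z^k|^2/|1-z|^2=|k|$, it follows that $\tau_\star\le\bar\tau-\frac12\mathbb E|X-X'|=\mathbb E\min(X,X')$.

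Finally, every zero with $|\zeta|\le1$ satisfies

$$1=|w(1)-w(\zeta)|\le\bar\tau\,|1-\zeta|, \tag{7}$$

so $\chi_\star\le\bar\tau\tau_\star$. ∎

**Proof of Theorem 3.4.** For $F\in H^2$ we have $\langle F,m\rangle=(1-\beta)F(\beta)$, and multiplication by $B$ is an isometry. Hence $v=m-m_B$ is orthogonal to $BH^2$, and $\|v\|^2=(1-B(\beta)^2)\|m\|^2$. In particular, for every $y$,

$$\|y-m\|^2=\|v\|^2+\|y-m_B\|^2-2\langle y,v\rangle. \tag{8}$$

Call a round *good* if its $n+1$ staleness weights, before any are dropped, are within $\epsilon_0$ of their means. We will choose $\epsilon_0$ small. By Hoeffding's inequality and independence, the last $N$ rounds are all good with probability at least $(1-e^{-cC})^N$, for small $c$ and large $C$. We work on this event.

For part 1, (F2) gives a real polynomial $a$ with $\|aw-m_B\|\le\epsilon/2$. Use its coefficients as the weights of the most recent buffers. If $N>\deg a+n$, then $\|y-aw\|\le(n+1)\epsilon_0\|a\|$, which is at most $\epsilon/2$ for small $\epsilon_0$.

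For part 2, we perturb $v$ into an approximate null vector of $W$. Choose $R>1$ with $|\zeta|<1/R$ for all $\zeta\in Z_\star$, and use the norm $\|x\|_R^2=\sum_kR^{2k}x_k^2$. By (F1), $\|v\|_R<\infty$.

Define $(\mathcal W_0x)_i=\sum_kw_kx_{i+k}$. Then $\mathcal W_0v=0$, because $v\perp z^iw$. In the weighted norm, $\mathcal W_0$ is unitarily equivalent to the adjoint of multiplication by $w(z/R)$ on $H^2$. This multiplication is bounded below, since $w(z/R)$ has no zero on $\mathbb T$. So $\mathcal W_0$ has a bounded right inverse $J$.

Form $\mathcal W_1$ from $\mathcal W_0$ by replacing row $i$, for each $i<N$, with the staleness weights of round $t-i$. Then $\|\mathcal W_1-\mathcal W_0\|_R\le(n+1)\epsilon_0$. For small $\epsilon_0$, the vector

$$v'=\big(I+J(\mathcal W_1-\mathcal W_0)\big)^{-1}v$$

satisfies $\mathcal W_1v'=0$ and $\|v'-v\|_R\le\epsilon/6$.

Apply $W$ to the vector $(v'_{t-s})_{0\le s\le t}$. The entry for round $t-i$ vanishes if $i<N-n$, and is $O(R^{-i})$ otherwise. Therefore $|\langle y,v'\rangle|=O(\|\mathbf a\|R^{-N})$. This is at most $\epsilon/6$ if $c<\log R$ and $N$ is large. Since $\|m_B\|\le1$,

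$$2|\langle y,v\rangle|\le\tfrac\epsilon3\big(\|y-m_B\|+2\big)\le\tfrac12\|y-m_B\|^2+\epsilon .$$

Substituting into (8) proves part 2. ∎

**Proof of Corollary 3.5.** If $w_0=0$, the diagonal of $W$ vanishes. Otherwise apply the preceding proof with $N=t+1$, $\epsilon=\|v\|^2/2$ and $\epsilon_0<w_0$. On the good event $W$ is invertible, so MA attains $\|y-m\|^2=\beta^{2t+2}\|m\|^2$. For large $t$, part 2 forces $\|\mathbf a_t\|>e^{cN}$. Thus $\mathbb E\|\mathbf a_t\|^2\ge e^{2cN}(1-e^{-cC})^N\ge e^{ct}$ for large $C$. Conditioning on full rank only raises the probability of the good event. ∎

For the remaining proofs, put

$$\Lambda=L-\mu,\qquad x_t=\theta_t-\theta^\star,\qquad u_t=\nabla f(\theta_t)-\mu x_t,\qquad D_\lambda=1-z+\lambda zaw .$$

As formal series,

$$\Phi:=\frac{D_L}{D_\mu}=1+\Lambda zw\frac a{D_\mu}=\kappa-(\kappa-1)\frac{1-z}{D_\mu}. \tag{9}$$

The recursion (1) is equivalent to

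$$x=x^\circ-\frac{\Phi-1}\Lambda\,u,\qquad x^\circ=\frac{x_0-za\xi}{D_\mu}. \tag{10}$$

Call a series $\Phi$ with real coefficients *$\rho$-admissible* if $(\Phi-1)/(zw)$ is analytic on $|z|<1/\rho$ and $\Phi(1)=\kappa$. We need two lemmas.

**Lemma A.1.**

*(a) If $a$ has rate $\rho$ on $\mathcal Q$, then $1/D_\lambda$ is analytic on $|z|<1/\rho$ for each $\lambda\in[\mu,L]$. Moreover, $\Phi$ is $\rho$-admissible and omits $(-\infty,0]$ on that disk.*

*(b) Every $\rho$-admissible $\Phi$ arises through (9) from the server*

$$a=\frac{(1-z)(\Phi-1)}{\mu zw(\kappa-\Phi)}.$$

*For this server, $1/D_\mu$ and $a/D_\mu$ are analytic on $|z|<1/\rho$.*

*Proof.* (a) On $f(\theta)=\lambda\theta^2/2$ we have $x=(x_0-za\xi)/D_\lambda$. By (2), the coefficients of $1/D_\lambda$ and $a/D_\lambda$ are $O(\rho^t)$. Admissibility follows from (9).

For $\lambda=\mu+s\Lambda$ with $0<s\le1$, the function $1+s(\Phi-1)=D_\lambda/D_\mu$ has the analytic reciprocal $1-s\Lambda zwa/D_\lambda$. Hence $\Phi\ne1-1/s$.

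(b) Substitution gives $1/D_\mu=\frac{\kappa-\Phi}{(\kappa-1)(1-z)}$ and $a/D_\mu=\frac{\Phi-1}{\Lambda zw}$. ∎

**Lemma A.2.** *Let $\psi(z)=\sum_{k\ge1}h_k(1-z^k)$, with $h_k\ge0$ and $0<\sum h_k<\infty$. Let $P$ be analytic in the unit disk, with real coefficients and positive real part. Suppose that $(P(z)-\psi(\rho z))/\Theta_\rho(z)$ is analytic there and that $P(\rho)\ge\kappa\psi(\rho^2)$. Then $\rho_{\mathcal S}\le\rho$.*

*Proof.* The function $\psi(\rho z)$ also has positive real part. Replacing $P$ by a convex combination of the two, we may assume $P(\rho)=\kappa\psi(\rho^2)$. Put $\Psi(z)=\psi(\rho^2z)$. Then $\Phi(z)=P(\rho z)/\Psi(z)$ is $\rho$-admissible. Run its server on $f\in\mathcal S$.

The function $\tilde f(x)=f(\theta^\star+x)-f(\theta^\star)-\frac\mu2\|x\|^2$ is convex and $\Lambda$-smooth, so

$$\tilde f(x_s)\ge\tilde f(x_t)+\langle u_t,x_s-x_t\rangle+\tfrac1{2\Lambda}\|u_t-u_s\|^2 .$$

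Set $v_t=\Lambda x_t-u_t$ and $\phi_t=\Lambda\tilde f(x_t)-\frac12\|u_t\|^2$, with all sequences zero for $t<0$. The inequality becomes $\langle u_t,v_t-v_s\rangle\ge\phi_t-\phi_s$ for all integers $s,t$. In particular $\langle u_t,v_t\rangle\ge\phi_t\ge0$. Taking a convex combination gives

$$\langle u_t,v_t-\rho^{2k}v_{t-k}\rangle\ge\phi_t-\rho^{2k}\phi_{t-k}.$$

Fix $\rho'\in(\rho,1)$ and let $\langle u,v\rangle_T=\sum_{t\le T}\rho'^{-2t}\langle u_t,v_t\rangle$. Summing the last inequality with weights $h_k\rho'^{-2t}$ shows that $\langle u,\Psi v\rangle_T\ge0$. By (10), $v=\Lambda x^\circ-\Phi u$. Hence

$$\langle u,\Psi\Phi u\rangle_T\le\Lambda\langle u,\Psi x^\circ\rangle_T .$$

On $|z|=1/\rho'$, the function $\operatorname{Re}(\Psi\Phi)$ has a positive minimum, and $\Psi$, $\Phi$, $1/D_\mu$, $a/D_\mu$ are bounded. All these filters are causal. Parseval's identity, applied to sequences truncated at $T$, therefore gives $\|u\|_T\le K_1\|x^\circ\|_T$. Then (10) gives

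$$\rho'^{-T}\|x_T\|\le\|x\|_T\le K_2\big(\|x_0\|+\|\xi\|_{T-1}\big).$$

The constants do not depend on $f$ or $T$. This implies (2) with rate $\rho'$. ∎

**Proof of Proposition 3.7.** If $B(\beta)=0$, the server does not move, so assume $B(\beta)>0$. Put $\eta_\lambda=\lambda\eta B(\beta)$. For $z=e^{i\omega}$,

$$(1-\beta z)D_\lambda=(1-\beta)zB(z)\,(\eta_\lambda-G(\omega)),\qquad G(\omega)=\frac{\frac{1+\beta}{1-\beta}(1-\cos\omega)+i\sin\omega}{B(e^{i\omega})}.$$

Write $B(e^{i\omega})=e^{i\varphi(\omega)}$ with $\varphi(0)=0$. Since $\varphi'$ is a nonempty sum of Poisson kernels, $\min\varphi'>0$.

As $\omega$ runs over $(0,2\pi)$, the curve $G$ leaves and returns to the origin, turns strictly clockwise, and crosses the positive axis $|Z_\star|+1$ times. By the argument principle, $D_\lambda$ is zero-free in the closed disk only if all these crossings exceed $\eta_\lambda$. At the first crossing $0<\varphi<\pi/2$, and

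$$G=\frac{\sin\omega}{\sin\varphi(\omega)}\le\frac{\pi}{2\min\varphi'}=:K_0 .$$

Lemma A.1(a) now gives $\eta_L\le K_0$, so $\eta_\mu\le K_0/\kappa$.

The polynomial $Q=(1-\beta z)d_{Z_\star}D_\mu$ has degree at most $n+2$ and shares no zero with $(1-\beta z)d_{Z_\star}$. Its zeros therefore have modulus at least $1/\rho$, so $|Q'(1)/Q(1)|\le(n+2)/(1-\rho)$. Direct differentiation gives $Q'(1)/Q(1)=-1/\eta_\mu+O(1)$, where the last term depends only on $w$. The claim follows. ∎

**Proof of Theorem 3.8.** Suppose a server has rate $\rho$. By Lemma A.1(a), the function

$$\frac{\sqrt\Phi-1}{\sqrt\Phi+1}=\frac{\Phi-1}{(\sqrt\Phi+1)^2}$$

maps $|z|<1/\rho$ into the unit disk. It vanishes at the zeros of $zw$ there, with multiplicity. By Schwarz's lemma its modulus is at most $|\Theta_\rho(\rho z)|$. Evaluating at $z=1$ gives $\gamma\le b(\rho)$.

Conversely, suppose $b(\rho)=\gamma$ and let $S(z)=\Theta_\rho(\rho z)$. Then $\Phi=(1+S)^2/(1-S)^2$ is $\rho$-admissible and omits $(-\infty,0]$. Its server in Lemma A.1(b) is (4). Along a Hessian eigenvector with eigenvalue $\mu+s\Lambda$, equation (10) reads

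$$x=\frac{x^\circ}{1+s(\Phi-1)}.$$

For $\rho'>\rho$, the denominator is bounded away from zero on $|z|\le1/\rho'$, uniformly in $s\in[0,1]$. Cauchy's estimates give (2) with rate $\rho'$.

Finally, (3) gives $b(\rho)=1-(1+\tau_\star)(1-\rho)+O((1-\rho)^2)$. Comparing with $\gamma=1-2/\sqrt\kappa+O(1/\kappa)$ yields the expansion. ∎

**Proof of Theorem 3.9, condition (6).** Apply Lemma A.2 with

$$\psi(z)=1-\frac{z\,w(z/\rho^2)}{w(\rho^{-2})},\qquad P=\frac{1+\Theta_\rho}{1-\Theta_\rho}.$$

Both $P-1$ and $\psi(\rho z)-1$ are divisible by $\Theta_\rho$, and $P(\rho)\ge\kappa\psi(\rho^2)$ is exactly (6). As $\rho\to1$, the two sides of (6) are asymptotic to $2\kappa(1+\bar\tau)(1-\rho)$ and $2/((1+\tau_\star)(1-\rho))$. This gives the last assertion of the theorem. ∎

**Proof of Theorem 3.9, upper bound in (5).** Take $\rho$ so close to $1$ that $Z_\rho$ comes only from zeros with $|\zeta|\le1$. As $\rho\to1$, we have $\tau(Z_\rho)\to\tau_\star$ and $\chi(Z_\rho)\to\chi_\star$. Write $\Theta=\Theta_\rho$, let $\mathcal M$ be its model space, and let $\tau=1+\tau(Z_\rho)$.

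*Step 1: scales.* For each scale $\delta$, define

$$I_\delta=\{z\in\mathbb T:\delta/2<|1-z|\le\delta\},\qquad Y_\delta=\{\zeta\in Z_\rho:|1-\zeta|\le2\delta\},$$

$$c_\delta=\frac{\min(\tau\delta,1)^2}\delta+\sqrt{\frac{\tau(Y_\delta)}\delta},\qquad \Gamma=\sum_\delta c_\delta .$$

Summing geometric series gives $\sum_\delta\min(\tau\delta,1)^2/\delta\lesssim\tau$ and $\sum_\delta\tau(Y_\delta)/\delta\le4\chi(Z_\rho)$. By (7), only $O(\log(2+\bar\tau))$ of the sets $Y_\delta$ are nonempty. Cauchy–Schwarz then gives

$$\Gamma\lesssim\tau+\sqrt{\chi(Z_\rho)\log(2+\bar\tau)}. \tag{11}$$

The values of the Blaschke factor of $\zeta$ at $1$ and at $z\in\mathbb T$ differ in modulus by

$$\frac{(1-|\zeta|^2)\,|1-z|}{|1-\zeta|\,|z-\zeta|}.$$

For $z\in I_\delta$ and $\zeta\in Z_\rho\setminus Y_\delta$, we have $|z-\zeta|\ge|1-\zeta|/2$. Telescoping over these factors and the factor $z$ gives

$$|1-\Theta|\le2\min(\tau\delta,1)+|1-B_{Y_\delta}|\quad\text{on }I_\delta .$$

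Using $|1-B_{Y_\delta}|\le2$ and (F1), we conclude that

$$\int_{I_\delta}\frac{|1-\Theta|^4}{|1-z|^2}\lesssim\frac{\min(\tau\delta,1)^4}\delta+\tau(Y_\delta)\le\delta c_\delta^2. \tag{12}$$

*Step 2: the multiplier.* Let

$$\psi(z)=\sum_\delta\delta c_\delta\frac{1-z}{\delta+1-z}=\sum_\delta\delta c_\delta\sum_{k\ge1}\frac{\delta}{(1+\delta)^{k+1}}(1-z^k).$$

It has the form required by Lemma A.2, and $\psi(\rho^2)\le(1-\rho^2)\Gamma$.

For $z\in I_\delta$, the number $s=(1-\rho z)/\delta$ has $\operatorname{Re}s\ge0$ and $|s|\ge1/4$. So $\operatorname{Re}\frac s{1+s}\ge\frac{|s|^2}{(1+|s|)^2}\ge\frac1{25}$. The other terms of $\psi$ have nonnegative real part, and hence $\operatorname{Re}\psi(\rho z)\ge\delta c_\delta/25$ on $I_\delta$.

Every $F\in\mathcal M$ is orthogonal to $\Theta\cdot\frac{1-\Theta}{1-z}$. Thus (F1) gives $F(1)=\big\langle F,\frac{(1-\Theta)^2}{1-z}\big\rangle$. By Cauchy–Schwarz and (12), there is an absolute constant $c_0$ with

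$$|F(1)|^2\le c_0\Gamma\int|F|^2\operatorname{Re}\psi(\rho z)\qquad\text{for all }F\in\mathcal M. \tag{13}$$

*Step 3: interpolation.* Let $\nu_0$ be the measure with density $\operatorname{Re}\psi(\rho z)$, and let $\nu_1$ be the point mass $1/(c_0\Gamma)$ at $1$. By (13) and (F1), fact (F3) applies to $(\nu_0-\nu_1)/|d_{Z_\rho}|^2$. It yields a measure $\nu\ge\nu_1$ with $\int F\bar G\,d\nu=\int F\bar G\,d\nu_0$ for all $F,G\in\mathcal M$. Define

$$P(z)=\int\frac{\omega+z}{\omega-z}\,d\nu(\omega).$$

The same integral against $\nu_0$ equals $\psi(\rho z)$.

At a zero of $\Theta$, the kernel and its $z$-derivatives of order below the multiplicity are, as functions of $\omega$, conjugates of elements of $\mathcal M$. Also $1\in\mathcal M$, because $\Theta(0)=0$. Therefore $\Theta$ divides $P(z)-\psi(\rho z)$. Averaging $P(z)$ with $\overline{P(\bar z)}$ makes its coefficients real. Since $\nu\ge\nu_1$, we have $\operatorname{Re}P>0$ and

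$$P(\rho)\ge\frac{1+\rho}{c_0\Gamma(1-\rho)}.$$

Lemma A.2 thus applies whenever $c_0\Gamma^2\kappa(1-\rho)^2\le1$. By (11), this holds for large $\kappa$ when $1/(1-\rho)$ equals the right side of (5), with $c_2$ a sufficiently large absolute constant. ∎

**Proof of Theorem 3.9, lower bound in (5).** The term $1+\tau_\star$ follows from Theorem 3.8. It remains to prove the term $\sqrt{\chi_\star}$ when $Z_\star\ne\emptyset$. Let a server have rate $\rho$ on $\mathcal S$, and let $\Phi=\sum_k\Phi_kz^k$ be as in Lemma A.1(a).

*Step 1: convergence forces a multiplier.* We claim that some finite nonnegative combination of $\operatorname{Re}\Phi$ and the functions $\operatorname{Re}[(1-z^k)\Phi]$, $k\in\mathbb Z$, is strictly positive on $\mathbb T$.

Suppose not. Separating this cone from the open cone of positive continuous functions gives a probability measure $\nu$ on $\mathbb T$ under which all these functions have nonpositive integral. Regard the complex space $L^2(\nu)$ as a real Hilbert space. For $t\in\mathbb Z$, set

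$$u_t=z^{-t},\qquad v_t=-\Phi(z)z^{-t},\qquad \hat x_t=(u_t+v_t)/\Lambda .$$

Then $\langle u_t,v_t\rangle\ge0$ and $\langle u_t,v_t-v_s\rangle\ge0$ for all $s,t$. Hence $v_t$ is the projection of $\Lambda\hat x_t$ onto the closed convex hull $\mathcal K$ of $0$ and all the $v_s$. The function

$$f(x)=\frac\mu2\|x\|^2+\frac1{2\Lambda}\operatorname{dist}(\Lambda x,\mathcal K)^2$$

is $\mu$-strongly convex and $L$-smooth, with minimizer $0$. It satisfies $\nabla f(\hat x_t)=\mu\hat x_t+u_t$. Also $\|\hat x_t\|\ge1/\Lambda$.

For $t\ge0$ define

$$x_t=-\frac1\Lambda\sum_{k=1}^t\Phi_ku_{t-k},\qquad \varepsilon_t=\mu x_t+u_t-\nabla f(x_t).$$

Extending the sum to infinity gives $\hat x_t$. So $x_t-\hat x_t\to0$, and hence $\varepsilon_t\to0$. By (9), the one-sided sequences satisfy $(1-z)x=-zaw(\mu x+u)$. Thus $x$ is the trajectory of the server on $f$ from $x_0=0$, with noise $\xi=w\varepsilon$ tending to zero.

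For any horizon $T$, restrict $f$ to the span of $x_t,u_t,\nabla f(x_t)$ for $t\le T$. This gives a member of $\mathcal S$ with the same trajectory up to time $T$. The constant in (2) is uniform, so $x_t\to0$. This contradicts $\|\hat x_t\|\ge1/\Lambda$ and proves the claim.

After normalizing, we have a Laurent polynomial $h$ with nonnegative coefficients and $\operatorname{Re}[(1-h)\Phi]>0$ on $\mathbb T$. Evaluating at $1$ shows $h(1)<1$.

*Step 2: moving into the disk.* Apply (F4), and put

$$\psi=\frac{1-h_+}{1-h_-},\qquad P=\psi\Phi .$$

Both are analytic on the closed disk. On $\mathbb T$ we have $1-h=c|1-h_-|^2\psi$. So $\operatorname{Re}P>0$ on $\mathbb T$, and therefore in the disk.

The series $(1-h_+)/(1-z)$ and $1/(1-h_-)$ have nonnegative coefficients. With $s=(1+\rho)/2$, this implies

$$|\psi(sz)|\le\frac{\psi(s)}{1-s}\,|1-sz|\qquad(z\in\mathbb T). \tag{14}$$

The function $\operatorname{Re}\sqrt\Phi$ is positive and harmonic on $|z-1|<1-\rho$, so Harnack's inequality gives $\Phi(s)\ge\kappa/9$. Applying it again, to $\operatorname{Re}P$ on $|z-s|<1-s$, gives

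$$\operatorname{Re}P(sz)\ge\frac{\kappa\,\psi(s)}{27}\quad\text{on the arc }I=\{z\in\mathbb T:|1-z|\le(1-s)/2\}. \tag{15}$$

As $\kappa\to\infty$ we have $s\to1$, uniformly over servers, because $\rho\ge\rho_{\mathcal Q}$. So we may assume that $Z_\star/s$ lies in the open disk.

Fix $F=Q/d_{Z_\star}\in\mathcal M_{Z_\star}$ with $F(1)\ne0$, and let $F_s=Q/d_{Z_\star/s}\in\mathcal M_{Z_\star/s}$. The function $P-\psi=\psi(\Phi-1)$ vanishes on $Z_\star$, with multiplicity. Hence $(P-\psi)(sz)F_s$ lies in $B_{Z_\star/s}H^2$ and is orthogonal to $F_s$. Taking real parts,

$$\int|F_s|^2\operatorname{Re}P(sz)=\int|F_s|^2\operatorname{Re}\psi(sz).$$

Bound the left side below by (15) and the right side above by (14), and cancel $\psi(s)$:

$$\kappa(1-s)^2\min_I|F_s|^2\lesssim\int|1-sz|\,|F_s|^2 .$$

Since $F_s\to F$ uniformly on $\mathbb T$, for all large $\kappa$ we obtain

$$\kappa(1-\rho)^2\lesssim\frac{\int|1-z|\,|F|^2}{|F(1)|^2}. \tag{16}$$

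*Step 3: the test function.* For each scale, let

$$V_\delta=\{\zeta\in Z_\star:\delta/2<|1-\zeta|\le\delta\},\qquad q_\delta=q_{V_\delta}\in\mathcal M_{Z_\star},\qquad \chi_\delta=\tau(V_\delta)/\delta .$$

By (F1), $q_\delta(1)=\|q_\delta\|^2=\delta\chi_\delta$. The zeros are closed under conjugation and none is positive, so $B_{V_\delta}(0)=\prod_{V_\delta}|\zeta|$. Therefore

$$\|(1-z)q_\delta\|^2=2-2\prod_{V_\delta}|\zeta|\le2\sum_{V_\delta}(1-|\zeta|^2)\le2\delta^3\chi_\delta .$$

Take $F=\sum_\delta q_\delta/\delta$. Then $F(1)=\sum_\delta\chi_\delta\ge\chi_\star/2$. Expand $|F|^2$ and apply Cauchy–Schwarz to each term, attaching the factor $1-z$ to the smaller scale:

$$\int|1-z|\,|F|^2\le\sqrt2\sum_{\delta,\delta'}\sqrt{\frac{\min(\delta,\delta')}{\max(\delta,\delta')}}\,\sqrt{\chi_\delta\chi_{\delta'}}\ \lesssim\ \sum_\delta\chi_\delta=F(1).$$

The last inequality uses $2\sqrt{\chi_\delta\chi_{\delta'}}\le\chi_\delta+\chi_{\delta'}$ and a geometric series. Substituting into (16) gives $\kappa(1-\rho)^2\lesssim1/\chi_\star$, as required. ∎

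### A.2 Discussion

**Finite cohorts.** Let a server have rate $\rho$, fix $\rho'\in(\rho,1)$, and run the server with the random matrix $W$. Assume that row $t$ is independent of the earlier rows and noise. Treat $\sum_k(W_{[t,t-k]}-w_k)\nabla f(\theta_{t-k})$ as additional noise. Its expected norm is $O(C^{-1/2})\sum_{k\le n}\mathbb E\|x_{t-k}\|$. With $E_t=\rho'^{-t}\mathbb E\|x_t\|$, inequality (2) gives

$$E_t\le K\Big(\|x_0\|+\sum_{s<t}\rho'^{-s}\,\mathbb E\|\xi_s\|\Big)+O(C^{-1/2})\max_{s<t}E_s .$$

For large $C$ the last coefficient is at most $1/2$. By induction, (2) then holds in expectation with rate $\rho'$ and constant $2K$.

## B Limitations

Theorem 3.4 covers arbitrary weights, but Theorems 3.8 and 3.9 concern time-invariant servers with a known profile. Periodic controllers can escape the constraints imposed by zeros [21]. Our rate lower bounds therefore do not apply to a server that pauses to let stale updates drain. Discarding stale updates changes the profile, and the theorems then apply to the new one.

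The bounds in (5) differ by a factor of at most $O(\sqrt{\log(2+\bar\tau)})$, and we do not know whether this factor is needed. The prefactor $K$, the threshold $\kappa_0$ and the required cohort size depend on the profile, and the first and last can also depend on $\kappa$. They can be very large when $|w|$ is small on the circle, as for binomial profiles. We did not analyze local training steps or adaptive preconditioners, and we report no experiments.
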